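# A trade-off between memory nodes and auxiliary variables in Behavior Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how large an auxiliary variable a Behavior Tree (BT) needs to emulate a Finite State Machine (FSM) when it may also use nodes with memory. Our BTs have arbitrary stateless leaves, no Parallel nodes, no Decorators except Negation and eternal memory, and one write per tick. If memory nodes keep their state when preempted, we show that for fixed inputs and actions a variable of fixed size suffices for *every* FSM, however many states it has. This size must depend on the inputs: some FSMs with $n$ states, $n$ inputs and three actions need $\Omega(n)$ values. If preempted nodes are instead reset, $\Omega(n)$ values can be needed even with sixteen inputs and two actions.

## I. Introduction

A robot whose decisions depend on its past must keep a record of that past. A Behavior Tree (BT) offers two places to do so. One is an auxiliary variable, or *blackboard*, shared by all nodes. The other is the control flow itself, where a Sequence or Fallback *with memory* records which child it has reached.

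Biggar, Zamani and Shames [1] studied these separately. A variable lets a BT emulate any Finite State Machine (FSM) [3], but the construction stores the whole state in the variable and reduces the tree to a lookup table. Knuth [5] raised the same objection to the structured program theorem [4]. Memory nodes appear in the structure of the tree, but by [1] they cannot emulate every FSM.

A designer can of course use both. We therefore ask how much of the variable the memory nodes can replace. Writing $\mathbf{mBT}_c$ for the behaviors of BTs with memory nodes and a $c$-valued variable, we obtain a chain $\mathbf{mBT}_1\subseteq\mathbf{mBT}_2\subseteq\cdots$ which fills the top gap in the hierarchy of [1]. One might expect larger FSMs to need ever higher levels.

We show that the chain collapses. We work in the model of Section III, which has arbitrary stateless leaves and no Parallel nodes, and in which preempted nodes retain their memory. For inputs $\Sigma$ and actions $\mathcal A$ we prove the following.

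1. Every FSM can be emulated, tick for tick, with $8|\Sigma||\mathcal A|^{|\Sigma|}+1$ values. The number of states plays no part (Theorem IV.2).
2. Some FSMs with $n$ states, $n$ inputs and three actions need $\Omega(n)$ values, whatever the size of the tree. For these, memory nodes save only a constant number of bits (Theorem IV.7).
3. If preempted nodes are reset, the collapse fails, already for sixteen inputs and two actions (Theorem IV.8).
4. For $n$-state FSMs which run to completion on each input, six values suffice if inputs persist for $2\lceil\log_2 n\rceil+4$ ticks and the tree may idle after each change. If $n\le5$, such FSMs need neither a variable nor idling (Theorems IV.9 and IV.10).

Section II discusses earlier work and Section III fixes the model. The results are proved in Section IV, and Section V concludes.

## II. Related Work

The closest work is [1], whose framework we adopt. Its separation of memory nodes from FSMs uses a three-state machine, and its argument takes the leaves to be that machine's own actions with prescribed return values. We show that this machine becomes expressible when the leaves may be chosen freely. Our lower bound establishes the separation in this more generous setting, and extends it to trees with a variable.

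Serbinowska et al. [6] show that BTs with unbounded blackboards are Turing-complete, while finite blackboards give finite automata. It is also known that variables can replace memory nodes [2], [7]. We know of no earlier bounds on how far memory nodes can replace variables. The rule for clearing memory varies between implementations [8]. The rule of [1], [2] is described in [7] as the most common, while [9] also clears nodes when they are halted.

Several of our ideas have antecedents. Passing a state along one digit at a time, while recording the inputs which arrive meanwhile, is in the spirit of Friedman's circuits with a single feedback loop [10]. Counting the exits from a block is the theme of Kosaraju's hierarchy [11], [12], and Theorem IV.10 uses node splitting as in [13]. Theorem IV.8 is a separator argument, of a kind used for regular expressions in [14]. Counting exits is not enough for Theorem IV.7, because a preempted subtree keeps information and can acquire more without ever running.

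## III. Formalising Behavior Trees with memory and a variable

Following [1], an *action selection mechanism* (ASM) maps nonempty sequences from a finite input set $\Sigma$ to a finite action set $\mathcal A$. One architecture *emulates* another if they have the same ASM.

### A. Finite State Machines

An FSM has a finite state set $Q$, an initial state $q_0$, a transition map $\delta:Q\times\Sigma\to Q$ and a labelling $\ell:Q\to\mathcal A$. On input $x$ in state $q$ it moves to $\delta(q,x)$ and selects the label of that state. It is *settling* if $\delta(\delta(q,x),x)=\delta(q,x)$ for all $q,x$.

The FSMs of [1] follow transitions until none is triggered, so they are settling. Our main construction applies to all FSMs, and our lower bounds use only settling ones.

**Definition III.1.** The *policy* of a state $q$ is the map $r_q:\Sigma\to\mathcal A$ given by $r_q(x)=\ell(\delta(q,x))$. We write $\rho$ for the number of distinct policies of an FSM, so $\rho\le|\mathcal A|^{|\Sigma|}$.

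### B. Behavior Trees

The tree has a variable $v$ with $c$ values and a fixed initial value. It is ticked once per input. We call the pair $(x,v)$ the current *symbol*.

The return value of a leaf is an arbitrary function of the symbol. Conditions return Success or Failure, and Actions may also return Running. Each Action leaf carries an action and a value. The last leaf ticked must be an Action: its action is selected and its value is written to $v$. No other leaf has any effect. Our constructions use only Conditions, written $[\,\cdot\,]$, and Actions which always return Running.

A Sequence ($\to$) ticks its children from left to right while they return Success, and returns the last value it receives. A Fallback ($?$) does the same with Failure in place of Success. The *memory nodes* $\to^*$ and $?^*$ resume at the child which returned Running on their previous tick. They are *cleared*, and so next start at their first child, when they return Success or Failure. All start clear.

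We allow two Decorators. Negation swaps Success and Failure. Eternal memory passes on its child's value until the first Success (or, dually, Failure). It then *latches*, and thereafter counts as a constant Condition. As in [1], there are no Parallel nodes.

**Definition III.2.** $\mathbf{mBT}_c$ is the set of ASMs of such trees with a $c$-valued variable. $\mathbf{uBT}$ is the set of ASMs of trees without memory nodes or eternal memory, but with a variable of any finite size.

Every tree is finite-state, and an $n$-state FSM can be emulated by storing its state in $v$ [3]. Thus $\mathbf{uBT}$ is the set of ASMs of all FSMs, and it contains every $\mathbf{mBT}_c$.

### C. Retention and halting

Under these rules a memory node which is not ticked keeps its state. We call this *retention*, and assume it unless stated otherwise. The alternative is *halting*: after each tick, every memory node which did not return Running on that tick is cleared.

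## IV. Expressiveness

### A. A variable of fixed size suffices

We first show that memory nodes can record a bounded stretch of history and then forget it.

**Lemma IV.1.** Let $H$ be a finite prefix-free set of words of symbols, each of length at least two and without equal adjacent symbols. Assign an always-Running Action leaf $o(h)$ to each nonempty proper prefix $h$ of a word in $H$, and another, $e(\gamma)$, to each symbol $\gamma$.

There is a tree which, started clear and ticked on a word of $H$, selects $o(h)$ after each such prefix $h$ and $e(\gamma)$ on the final symbol $\gamma$. It returns Running throughout and ends clear. Repeating a non-final symbol only repeats the selection.

*Proof.* For a proper prefix $h$ ending in $\gamma$, define
$$U_h=\;?^*\Big([\gamma]\to o(h),\ \ \mathrm{End}_h,\ \ \big([\gamma']\to^*U_{h\gamma'}\big)_{\gamma'}\Big).$$
Here $[\gamma]$ tests whether the symbol is $\gamma$, and $\mathrm{End}_h$ tests whether the symbol completes $h$ to a word of $H$. The index $\gamma'$ ranges over the symbols for which $h\gamma'$ is a proper prefix. Let $U$ be the $?^*$ of the trees $[\gamma]\to^*U_\gamma$, and let $E$ be the Fallback of the trees $[\gamma]\to e(\gamma)$. The required tree is $U\to E$.

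By induction, after $h$ the memory nodes lead to the first child of $U_h$, which runs while the symbol is unchanged. On the final symbol $\mathrm{End}_h$ succeeds. This Success passes up through $U$, clearing it, and $E$ runs. ∎

**Theorem IV.2 (The Collapse Theorem).** An FSM with $\rho$ policies is emulated by a BT with memory nodes and a variable with $8\rho|\Sigma|+1$ values. For fixed $\Sigma$, the size of the tree is polynomial in the number of states.

*Proof.* We use two trees $N_0,N_1$ from Lemma IV.1, ticked alternately. Each must regularly forget everything, but before doing so it dictates the state to the other.

Name the $n$ states by strings of $b=\max(1,\lceil\log_2 n\rceil)$ binary digits. Let $x_t$ be the input at time $t\ge0$, and $q_t$ the state before it is read. Initially $v$ has a special value *start*. At time $t\ge1$ it has the form
$$(t\bmod 4,\ \ x_{t-1},\ \ \text{a digit},\ \ \text{a policy}).$$
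This gives $8\rho|\Sigma|+1$ values. Every tick writes the first two fields. The last two receive fixed defaults unless specified below.

Let $t_j=(2b+1)j-2b$. *Session* $j$ consists of *turns* $i=1,\dots,2b+1$, at times $t_j+2(i-1)$. Session 0 begins with its turn $b+1$, at time 0. The even sessions partition the even times and belong to $N_0$. The odd sessions partition the odd times and belong to $N_1$.

For $1\le i\le b$, turn $i$ of session $j+1$ falls between turns $b+i$ and $b+i+1$ of session $j$. Session $j$ behaves as follows.

- On turns $b,\dots,2b$, at time $t$, it selects $\ell(q_{t+1})$ and writes the policy of $q_{t+1}$.
- On turn $b+i$, for $1\le i\le b$, it also writes digit $i$ of $q_{t_{j+1}}$.
- On turns $1,\dots,b-1$ and $2b+1$, it selects $r(x_t)$, where $r$ is the policy in $v$.

Each turn of the last kind directly follows a turn, numbered between $b$ and $2b$, of a neighbouring session. So $r=r_{q_t}$, and every selection is correct.

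We claim that what a session selects and writes depends only on the symbols it has read. By turn $b$, a session $j\ge1$ has read all digits of $q_{t_j}$. It has also read every input since time $t_j$, either directly or from the second field. From turn $b$ on it therefore knows all states from $q_{t_j}$ to $q_{t+1}$. From turn $b+1$ on these include $q_{t_{j+1}}$. Session 0 recognises *start*, and so knows $q_0$ and its turn number. This proves the claim. Note also that turn $2b+1$ depends only on the current symbol.

Now consider the words read in complete sessions of a given parity. They have length $b+1$ if they begin with *start* and $2b+1$ otherwise, so they form a prefix-free set. Adjacent symbols differ in the value of $v$. Lemma IV.1 thus supplies $N_0$ and $N_1$, and we take
$$\big([t\text{ is even}]\to N_0\big)\ ?\ N_1,$$
where the Condition reads $v$. Exactly one $N_i$ is ticked at each time, and the other retains its memory. By induction on $t$, the tree follows the rules above.

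The word of a session $j\ge1$ is determined by $q_{t_j}$, by $t_j\bmod4$ and by $4b+2$ inputs. Hence there are $O(n|\Sigma|^{4b+2})$ words in all, which gives the size bound. ∎

### B. How large must the variable be?

We now show that the variable must grow with $\Sigma$. Let $G=\mathbb F_3^m$ and $N=3^m$. The FSM $M_m$ has both its states and its inputs in $G\times\{0,1\}$, and we call the second coordinate the *side*. Input $(d,\sigma)$ moves $(q,1-\sigma)$ to $(q+d,\sigma)$ and fixes $(q,\sigma)$, so $M_m$ is settling. It starts at $(0,0)$. The action of $(q,\sigma)$ is the dot product $\ell(q)=q\cdot q\in\mathbb F_3$.

We only supply inputs with sides $1,0,1,0,\dots$. We therefore call $q$ the state and $d$ the *letter*. Put $s=2400$.

**Lemma IV.3.** Let $P\subseteq G$ have $s$ elements. Call $d$ *balanced* for $P$ if each of the three actions equals $\ell(q+d)$ for at least $s/4$ elements $q\in P$. At most $N/25$ letters are unbalanced.

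*Proof.* For $q\ne q'$, the difference $\ell(q+d)-\ell(q'+d)$ is a nonconstant affine function of $d$. It vanishes for exactly a third of the letters. Let $K_a$ count the $q\in P$ with $\ell(q+d)=a$. For uniformly random $d$,
$$\mathbb E\sum_a(K_a-s/3)^2=s+\frac{s(s-1)}3-\frac{s^2}3=\frac{2s}3 .$$
For an unbalanced letter the sum exceeds $(s/12)^2$. By Markov's inequality this has probability at most $96/s=1/25$. ∎

Suppose from now on that a tree emulates $M_m$ with $c\le N/10^7$ values. We shall derive a contradiction by confining its execution to ever smaller subtrees.

A *configuration* is the situation after a tick. It lists the memory, the latches, the value of $v$, the last leaf ticked, whether the root returned Running, and the current side. It determines the state, since any two states are distinguished by some letter. Each configuration has $N$ *steps*, one for each letter, and they end in distinct states.

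We restrict attention to a sink strongly connected component of the graph of reachable configurations. No latch changes there, so we may replace latched Decorators by Conditions and delete the unlatched ones. We push Negations to the leaves by duality, and make every control flow node binary by nesting to the right. Each memory node now holds one *bit*, which is set when it will resume at its right child.

The *class* of a configuration consists of the value of $v$, the side, and whether the root returned Running. There are $4c$ classes. Put
$$z=2s\cdot 4c\le N/500 .$$

Let $u$ be a node. A configuration is *at $u$* if its last leaf lies in the subtree of $u$. A *$u$-step* is a step ending at $u$, and a configuration is *$u$-active* if it has at least $N/10$ $u$-steps. The *left memory* of $u$ consists of the bits in the subtrees hanging to the left of the path from the root to $u$. The *right memory* is defined likewise. The execution rules give three facts.

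- **(F1)** In a configuration at $u$, the class determines the bits of the proper ancestors of $u$. They point towards $u$ if the root returned Running, and otherwise they are clear.
- **(F2)** A $u$-step does not change the right memory. Every left subtree it ticks returns Success or Failure. So it clears each left bit that it meets, and sets none.
- **(F3)** From a configuration at $u$, the class, left memory and letter determine whether the tick reaches $u$, and which left bits it meets. If it misses $u$, these and the right memory determine the action.

A letter is *inert* for $u$, a class $\lambda$ and a left memory $L$ if the tick in (F3) reaches $u$ without meeting a set bit of $L$. An inert letter remains inert when bits of $L$ are cleared, because the tick takes the same route.

**Lemma IV.4.** Fix a node $u$, a right memory $R$ and a class $\lambda$, and consider configurations at $u$ with these data.

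(a) For each letter $d$ there is an action $a_d$ such that a step on $d$ which reaches $u$ and selects $a_d$ is a $u$-step.

(b) There is a set $X(u,R,\lambda)$ of fewer than $s$ states with the following property. If the state lies outside this set, and at most $N/20$ steps miss $u$, then there are at least $3N/20$ $u$-steps.

*Proof.* If a step reaches $u$ but ends elsewhere, then $u$ returns Success or Failure. That value, together with $R$, $\lambda$ and $d$, determines the rest of the tick. At most two of the three actions arise in this way, which proves (a).

Let $X$ consist of the $q$ for which $\ell(q+d)=a_d$ holds for fewer than $N/5$ letters. Suppose $X$ contained a set $P$ of size $s$. By Lemma IV.3, at least $(24N/25)(s/4)>sN/5$ pairs $(q,d)\in P\times G$ would satisfy this equation, a contradiction. For a state outside $X$, part (a) gives at least $N/5-N/20$ $u$-steps. ∎

The left memory can still divert a tick before it reaches $u$. We deal with this by *retiring* the classes in which it may do so often. Each class is retired only once, so the cost does not grow with the depth of the tree.

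**Definition IV.5.** A node $u$ is *confining* if there exist

- a nonempty set $D$ of $u$-active configurations at $u$, with a common left memory $L$ and right memory $R$, and
- a set of *retired* classes $\lambda$, each with a set $Y_\lambda$ of at most $2s$ states,

such that the following hold.

- **(C1)** No member of $D$ has a retired class.
- **(C2)** Let a $u$-step from $D$ end in a configuration $C$ of class $\lambda$. If $\lambda$ is retired, then the state of $C$ is in $Y_\lambda$. If $\lambda$ is unretired and $C$ is $u$-active, then $C\in D$.
- **(C3)** For each unretired $\lambda$, at most $N/20$ letters are not inert for $u,\lambda,L$.

**Lemma IV.6.** A confining node is not a leaf, and one of its children is confining.

*Proof.* Let $u$ be confining. For unretired $\lambda$ put $Y_\lambda=X(u,R,\lambda)$. Let $Z$ be the union of all the $Y_\lambda$, so $|Z|\le z$. By (F2), a $u$-step from $D$ preserves $R$ and preserves inertness. So (C2), (C3) and Lemma IV.4 give:

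> **(1)** If a $u$-step from $D$ ends in $C$, of class $\lambda$ and with state outside $Y_\lambda$, then $C$ has at least $3N/20$ $u$-steps and $C\in D$.

Hence at least $N/10-z>4c$ states occur in $D$. If $u$ were a leaf, then by (F1) a member of $D$ would be determined by its class, giving at most $4c$ states. So $u$ has a left child $A$ and a right child $B$.

The node $A$ has the same left memory as $u$. From a configuration at $A$, a tick which reaches $u$ goes straight to $A$. Thus (C3) also holds for $A$.

*Case 1: some $A$-step from $D$ ends in an $A$-active configuration $C_0$ of unretired class.* Every $A$-active configuration is $u$-active, so $C_0\in D$. Let $D_A$ consist of the $A$-active members of $D$ which are at $A$ and agree with $C_0$ on the bits in the subtree of $B$. An $A$-step does not change those bits, so (C2) for $u$ implies (C2) for $A$ and $D_A$. With the same retired classes and sets, $A$ is confining.

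*Case 2: there is no such step.* We first show that each $C\in D$ has at most $z$ $A$-steps. By (F2), their endpoints share a right memory $R'$ for $A$, and inertness is preserved. An endpoint of retired class $\lambda$ has its state in $Y_\lambda$. An endpoint of unretired class $\lambda$ is not $A$-active, so by (C3) and Lemma IV.4 its state is in $X(A,R',\lambda)$. This allows at most $z$ states, and hence at most $z$ steps.

Let $D_B$ consist of the $B$-active members of $D$ which are at $B$. Since $3N/20-z\ge N/10$, statement (1) now gives:

> **(2)** If a $B$-step from $D$ ends in $C$, of class $\lambda$ and with state outside $Y_\lambda$, then $C\in D_B$.

So every member of $D$ has at least $N/10-2z$ steps into $D_B$. Let $S$ be a sink strongly connected component of the graph induced on $D_B$. More than $z$ states occur in $S$. Steps within $S$ can only clear bits in the subtree of $A$, so these bits are constant on $S$. The members of $S$ thus share a left memory $L'$ for $B$, as well as the right memory $R$.

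Now retire each unretired class $\lambda$ which occurs in $S$ with fewer than $s$ states, including any class absent from $S$. Its set consists of these states together with $Y_\lambda$, and has at most $2s$ elements. Let $D'$ consist of the members of $S$ whose class is still unretired. It is nonempty because $z>4cs$, and it satisfies (C1).

For (C2), let a $B$-step from $D'$ end in $C$, of class $\lambda$.

- If $\lambda$ was already retired, (C2) for $u$ applies.
- If $\lambda$ is newly retired, then by (2) either the state is in $Y_\lambda$, or $C\in D_B$ and hence $C\in S$. In both cases the state is in the new set.
- If $\lambda$ is unretired and $C$ is $B$-active, then $C$ is $u$-active. So $C$ lies in $D$, hence in $D_B$, in $S$ and in $D'$.

For (C3), let $\lambda$ be unretired. Choose $s$ members of $S$ of class $\lambda$ with distinct states, forming a set $P$. Let $d$ be balanced for $P$ but not inert for $B,\lambda,L'$. The $s$ steps on $d$ do not all select the same action, so by (F3) they all reach $B$. As $d$ is not inert, they meet a set bit of $L'$.

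At least $s/4$ of these steps select the action $a_d$ of Lemma IV.4 for $B,R,\lambda$, and so are $B$-steps. By (F2) they change $L'$. They therefore leave $S$, and so end outside $D_B$. By (2) they end with states in $Z$.

Exactly $s|Z|$ pairs $(q,d)\in P\times G$ have $q+d\in Z$, so there are at most $4z$ such letters $d$. Adding the unbalanced letters, at most $4z+N/25\le N/20$ letters are not inert. Hence $B$ is confining. ∎

**Theorem IV.7.** Every BT which emulates $M_m$ has a variable with more than $3^m/10^7$ values. Thus a settling FSM with $n$ states, $n$ inputs and three actions can require $\Omega(n)$ values.

*Proof.* Otherwise the lemmas above apply. The root is confining: take $D$ to be the whole sink component and retire no classes. Every step is a root-step and every letter is inert. Lemma IV.6 then gives an infinite descending path in a finite tree. ∎

### C. Does halting reduce expressiveness?

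Theorem IV.2 relies on two subtrees keeping their memory while they preempt one another. This reliance cannot be avoided.

**Theorem IV.8.** Under halting, there are settling FSMs with sixteen inputs, two actions and arbitrarily many states $n$ which require $\Omega(n)$ values.

*Proof.* We use the Margulis–Gabber–Galil expanders [15, Sec. 8]. There is a constant $h>0$ such that, for every $m$, the set $V=\mathbb Z_m^2$ has eight permutations $\pi_1,\dots,\pi_8$, closed under inverses, for which every $W\subseteq V$ with $|W|\le|V|/2$ has at least $h|W|$ neighbours outside $W$.

Take the states $V\times\{0,1\}$. Input $(i,\sigma)$ moves $(y,1-\sigma)$ to $(\pi_i(y),\sigma)$ and fixes $(y,\sigma)$. The action reports whether $y=0$. Given an emulating tree, we alternate sides, pass to a sink component and make the tree binary, as in Section IV-B. The expander is connected, so every $y$ occurs in this component.

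Under halting, the future behavior of the tree is determined by the side, the value of $v$, and the Running leaf if there is one. These data determine $y$, since a nonempty word taking $y$ to $0$ takes every other vertex elsewhere. So each Running leaf occurs with at most $2c$ vertices, and at most $2c$ vertices occur with no Running leaf.

Let $W_u$ be the set of vertices which occur with a Running leaf in the subtree of $u$. We may assume $2c<|V|/4$. Then $|W_u|\ge|V|/4$ holds at the root and fails at the leaves. A lowest node $u$ at which it holds has $|W_u|<|V|/2$.

Each neighbour outside $W_u$ is reached by a step which starts with a Running leaf under $u$ and ends without one there. Before such a step all bits outside the subtree of $u$ are known: those of its ancestors point towards it, and the rest are clear. So a new Running leaf, and the value it writes, are determined by the input, the old value of $v$, and the return value of $u$ if it is ticked. This accounts for at most $16\cdot c\cdot2$ vertices. Steps ending with no Running leaf account for at most $2c$ more. Hence $34c\ge h|V|/4$. ∎

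### D. Frequent ticks and small machines

We return to retention. BTs are often ticked much faster than their input changes, and then the obstruction of Theorem IV.7 disappears. A *block* is a maximal run of equal inputs.

**Theorem IV.9.** Let $M$ be a settling FSM with $n\ge2$ states, and let $b=\lceil\log_2n\rceil$. There is a BT with six values and an extra action Idle with the following property. If every block lasts at least $2b+4$ ticks, it selects Idle on the first $2b+3$ ticks of each block and agrees with $M$ on all others.

*Proof.* A value is a pair $(i,k)$, read as a message $k\in\{0,1,2\}$ to a subtree $N_i$, $i\in\{0,1\}$. The root ticks the addressed subtree. At rest, one subtree knows the state $q$, selects $\ell(q)$ and sends $0$ to itself.

When the input changes to $x$, this subtree becomes the sender. It encodes the digits $\beta_1,\dots,\beta_b$ of $\delta(q,x)$ as
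$$k_0=0,\qquad k_j=k_{j-1}+1+\beta_j \pmod 3,$$
and lets $k_{b+1}$ be the least element of $\{1,2\}\setminus\{k_b\}$. It sends $k_1,\dots,k_{b+1}$ in turn, and the receiver answers each with the next term of $1,2,1,2,\dots$.

On the last answer, at tick $2b+3$, the sender clears itself and sends $0$. The receiver then comes to rest, knowing the new state. Initially $v=(0,0)$, and $N_0$ treats the first input as a change from $q_0$.

Consider the word which a subtree reads between clearings. Only its resting symbol is ever immediately repeated. With these repeats removed, the word has length $b+2$ if its first message is $0$, and $2b+4$ otherwise. It determines all of the subtree's selections and writes, and the final one is fixed. So Lemma IV.1 supplies $N_0$ and $N_1$. ∎

The machines of Theorem IV.7 are large. With our freedom in choosing leaves, no very small example exists. In particular, the next result covers the three-state machine of [1].

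**Theorem IV.10.** Every settling FSM with at most five states is in $\mathbf{mBT}_1$.

*Proof.* Let $J_x=\{\delta(q,x):\delta(q,x)\ne q\}$. Its members are fixed by $x$ and are the images of distinct states not fixed by $x$, so $|J_x|\le2$.

Let $w$ be a list of distinct states ending in $q$. On input $x$, give the first member of $J_x$ in $w$ the *code* Success, and the second the code Failure. Extending $w$ does not change existing codes. Define
$$D_w=\;?^*\Big([\delta(q,x)=q]\to\ell(q),\ \ [\delta(q,x)\text{ has code Success}],\ \ \big([\delta(q,x)=p]\to^*T_{wp}\big)_{p\notin w}\Big),$$
$$T_w=\Big(D_w\to\big([q\text{ lacks code Success}]\ ?\ \ell(q)\big)\Big)\ ?\ \Big([q\text{ has code Failure}]\to\ell(q)\Big).$$

We claim that $D_w$, started clear, follows the FSM from $q$ until its state changes to a member of $w$. It then returns that member's code and is clear. We claim the same for $T_w$, except that it continues when the new state is $q$.

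Use downward induction on the length of $w$. The first two children of $D_w$, or the failure of all its children, handle the case $\delta(q,x)\in w$. Otherwise $T_{wp}$ is entered with $\delta(p,x)=p$, and it follows the FSM until a move into $w$.

If $T_{wp}$ then returns Success, so does $D_w$. If it returns Failure on an input $x'$, both members of $J_{x'}$ are in $w$. Hence $\delta(q,x')\in w$, the remaining children fail, and $D_w$ returns Failure.

Finally, $T_w$ intercepts exactly the code of $q$. It then selects $\ell(q)$ and restarts $D_w$ on the next tick. This proves both claims, and $T_{(q_0)}$ emulates the FSM. ∎

Theorems IV.2, IV.7 and IV.8 give the following summary. For the lower bounds we pad $\Sigma$ with inputs which trigger no transitions.

**Corollary IV.11.** Under retention, for all $\Sigma$ and $\mathcal A$ there is a least $c^*$ with
$$\mathbf{mBT}_1\subseteq\mathbf{mBT}_2\subseteq\dots\subseteq\mathbf{mBT}_{c^*}=\mathbf{uBT}.$$
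It satisfies $c^*\le8|\Sigma||\mathcal A|^{|\Sigma|}+1$, and $c^*=\Omega(|\Sigma|)$ when $|\mathcal A|\ge3$. Under halting there is no such $c^*$ when $|\Sigma|\ge16$ and $|\mathcal A|\ge2$.

## V. Conclusions and Future Work

We have measured how much of an auxiliary variable can be replaced by memory nodes. For fixed inputs and actions they replace all but a constant number of its bits under retention. Under halting they can fail to replace more than a constant number. A small blackboard is therefore no evidence of readability, since an arbitrary FSM may be hidden in preempted subtrees.

Among FSMs with at most $k$ inputs and $k$ policies, the worst case under retention needs between $\log_2k-O(1)$ and $2\log_2k+O(1)$ bits, whatever the number of states. In terms of $\Sigma$ alone, our bounds on $c^*$ remain exponentially far apart. We also do not know whether Theorem IV.7 holds with two actions, or whether the variable can be removed entirely from Theorem IV.9.
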